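# Faster Algorithms and Black-Box Lower Bounds for Weighted Recursive State Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive state machines (RSMs) over idempotent semirings of finite height $H$ are a common setting for interprocedural analysis. Chatterjee, Kragl, Mishra and Pavlogiannis represent all distances from a regular set of configurations in time $O(H(|\mathcal R|\theta_e\kappa^2+|\mathit{Call}|\theta_e\theta_x\kappa^3))$. Here $\theta_e$ and $\theta_x$ bound the entries and exits of a module, and $\kappa$ counts the marks of the input automaton.

We improve this bound. Our algorithm depends on the *width* $\tau\le\min(\theta_e,\theta_x)$, the number of nodes needed to separate the entries of a module from its exits. For sources with empty stack, it computes an automaton for all distances, and all node distances, in time $O(H\tau\|\mathcal R\|)$, where $\|\mathcal R\|\le(\tau+1)|\mathcal R|$. This automaton has chains of $\varepsilon$-transitions, which slow down individual stack queries. For arbitrary regular sources and the original output format, we save a factor $\kappa$, apart from reading the input.

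We also prove a matching unconditional lower bound. For $H\ge4$, every randomized algorithm that uses the semiring as a black box needs $\Omega(H\tau\|\mathcal R\|)$ multiplications in the worst case to compute one distance. In particular, RSMs and pushdown systems of size $O(n)$ can require $\Omega(Hn^3)$ multiplications. The hard semirings depend on the machine, so this bound does not apply to a fixed semiring such as the Boolean one.

## 1 Introduction

**Interprocedural analysis.** A static analysis of a program with procedures should follow only those paths on which every return matches its call [11]. Recursive state machines [1] describe these paths directly. Each procedure is a module with entry and exit nodes, and each call site is a box. Multiple entries and exits encode the values passed to and from a procedure.

**Semiring framework.** An analysis is specified by labeling transitions with elements of an idempotent semiring of finite height [12]. Labels are multiplied along a computation and added over alternative computations. A solver that uses only the semiring operations and equality tests then serves every analysis of this kind. We ask how fast such a solver can be.

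**Problems considered.** The input is an RSM $\mathcal R$ and an automaton $\mathcal C$ that accepts the source configurations. The main task is to construct a weighted automaton that assigns to every configuration its distance from the sources. From it one extracts distances to configurations, and distances to nodes regardless of the stack.

**Previous results.** Let $H$ be the height of the semiring and $|\mathit{Call}|$ the number of call nodes. Let $\theta_e$ and $\theta_x$ be the largest numbers of entries and exits of a module. The states of $\mathcal C$ are pairs of a node and one of $\kappa$ marks. Chatterjee, Kragl, Mishra and Pavlogiannis [5, Theorem 1] construct the output automaton in time

$$O\big(H(|\mathcal R|\,\theta_e\,\kappa^2+|\mathit{Call}|\,\theta_e\,\theta_x\,\kappa^3)\big).\tag{1}$$

We know of no better bound for this task over arbitrary finite-height semirings, and of no matching lower bound. For plain reachability, Alur et al. [1] obtain a bound in which each module contributes only the smaller of its numbers of entries and exits.

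| | Time, sources with empty stack | Time, regular sources, output format of [5] | Black-box lower bound |
|---|---|---|---|
| Existing [5] | $H(\lvert\mathcal R\rvert\theta_e+\lvert\mathit{Call}\rvert\theta_e\theta_x)$ | $H(\lvert\mathcal R\rvert\theta_e\kappa^2+\lvert\mathit{Call}\rvert\theta_e\theta_x\kappa^3)$ | none given |
| This paper | $H\tau\lVert\mathcal R\rVert$ | $H(\lvert\mathcal R\rvert\theta_e\kappa+\lvert\mathit{Call}\rvert\theta_e\theta_x\kappa^2)+\lvert\mathcal C\rvert$ | $H\tau\lVert\mathcal R\rVert$, for $H\ge4$ |

*Table 1. Asymptotic worst-case bounds. The parameters $\tau$ and $\|\mathcal R\|$ are defined in Section 2.*

**Our contributions.**

1. *Finite-height semirings.* We give an algorithm whose time bound never exceeds (1) (Theorem 1). For sources with empty stack it takes time $O(H\tau\|\mathcal R\|)$, which is $O(H\tau^2|\mathcal R|)$. For bounded width this is linear in $|\mathcal R|$, whereas (1) can be cubic.
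2. *Distance queries.* For such sources, all node distances are obtained within the same bound (Theorem 2). Queries that specify a stack are slower than in [5]. When many are expected, the original output format can be produced at the cost shown in Table 1.
3. *Lower bounds.* The bound $O(H\tau\|\mathcal R\|)$ is optimal up to a constant factor among black-box algorithms, for $H\ge4$ (Theorem 3). This holds even with randomization, a Kleene-star operation, and unlimited free computation. It follows that the classical backward algorithm for weighted pushdown systems [12] is optimal in this model too (Corollary 1).

In terms of $H$ and $|\mathcal R|$ alone, the worst case for sources with empty stack remains $H|\mathcal R|^3$. Our lower bound shows that no black-box algorithm can change this.

**Technical contribution.**

- The algorithm never forms entry-to-exit summaries. It keeps them factored through a minimum separator of each module, and uses the factors in every box and in the output.
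- The lower bound must exclude shortcuts through associativity and distributivity, such as repeated squaring or testing many products at once. We build a semiring from the paths of the machine and hide $\Omega(H)$ secrets in it. A secret can be tested only after the preceding ones have been found, and a multiplication tests at most two guesses.

The proofs are in Appendices A and B.

## 2 Preliminaries

**Semirings.** Throughout, $\langle D,\oplus,\otimes,\bar0,\bar1\rangle$ is a semiring with idempotent $\oplus$. We call $\oplus$ *combine* and $\otimes$ *extend*; the latter need not be commutative. Write $a\sqsubseteq b$ if $a\oplus b=a$. The *height* $H\ge1$ is the largest number of strict steps in a chain, and is assumed finite. An infinite combine therefore equals the combine of a finite subfamily, and $\otimes$ distributes over it. Semiring operations and equality tests take unit time.

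**Recursive state machines.** An RSM $\mathcal R$ consists of modules $\mathcal M_i$. A module has internal nodes, a nonempty set $\mathit{En}_i$ of entries, a set $\mathit{Ex}_i$ of exits, and boxes. A box $b$ calls a module $\mathcal M_{Y(b)}$. It adds to its own module a call node $\langle b,e\rangle$ for each $e\in\mathit{En}_{Y(b)}$ and a return node $\langle b,x\rangle$ for each $x\in\mathit{Ex}_{Y(b)}$.

A transition leads from an internal, entry or return node to an internal, exit or call node of the same module, and has a weight in $D$. The size $|\mathcal R|$ is the larger of the numbers of nodes and transitions. We take $\theta_x\ge1$.

**Configurations and computations.** A *configuration* $\langle u,S\rangle$ consists of a node and a stack $S=b_1\cdots b_r$ of boxes, written top first. If $r\ge1$, then $b_1$ calls the module of $u$, and each $b_{j+1}$ calls the module of $b_j$. There are three kinds of *steps*:

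- a transition $(u,v)$ leads from $\langle u,S\rangle$ to $\langle v,S\rangle$;
- a call step leads from $\langle\langle b,e\rangle,S\rangle$ to $\langle e,bS\rangle$;
- a return step leads from $\langle x,bS\rangle$ to $\langle\langle b,x\rangle,S\rangle$.

Call and return steps have weight $\bar1$. In [5] they are merged with the preceding transition, which does not affect distances.

A *computation* is a sequence of configurations joined by steps. Its word of steps is a *path*, and its weight is the extend of their weights. A path from $\langle u,\varepsilon\rangle$ to $\langle v,\varepsilon\rangle$ is *same-context*. We write $\mathrm{sc}(u,v)$ for the combine of the weights of these paths.

**Distance problems.** For a set $L$ of sources, the *configuration distance* $d(L,c)$ is the combine of the weights of all computations from $L$ to $c$. The *node distance* of $v$ combines $d(L,\langle v,S\rangle)$ over all stacks $S$. A *superconfiguration distance* combines it over the stacks whose boxes lie in a given sequence of modules. The *same-context distance* of $v$ combines $\mathrm{sc}(e,v)$ over the entries $e$ of its module.

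**Width.** The graph $G_i$ consists of the nodes and transitions of $\mathcal M_i$, and one *hub* for each box. The hub has an edge from every call node of its box and an edge to every return node.

Let $K_i$ be a smallest set of nodes, hubs excluded, that meets every walk in $G_i$ from an entry to an exit. Put $\tau_i=|K_i|$, and define

$$\tau=\max\big(1,\max_i\tau_i\big),\qquad \|\mathcal R\|=|\mathcal R|+\sum_b\tau_{Y(b)}\big(|\mathit{En}_{Y(b)}|+|\mathit{Ex}_{Y(b)}|\big).$$

Both $\mathit{En}_i$ and $\mathit{Ex}_i$ meet all such walks, so $\tau_i\le\min(|\mathit{En}_i|,|\mathit{Ex}_i|)$. Hence

$$\tau\le\min(\theta_e,\theta_x),\qquad\|\mathcal R\|\le|\mathcal R|+2|\mathit{Call}|\theta_x,\qquad\|\mathcal R\|\le(\tau+1)|\mathcal R|.\tag{2}$$

## 3 Configuration Distance Algorithm

We first fix the representation of inputs and outputs, and then describe the algorithm.

### 3.1 Configuration Automata

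A *configuration automaton* $\mathcal A$ is a weighted finite automaton over the boxes, with $\varepsilon$-transitions, whose initial states are labeled by nodes. The weight of a run is the extend of its transition weights in reverse order. The value $\mathcal A(\langle u,S\rangle)$ is the combine over all accepting runs that start with label $u$ and read $S$.

The automata used in [5] have a special form, which we call *flat*. Their states are pairs of a node and a mark. Their runs can be taken to consist of one $\varepsilon$-transition followed by box transitions between entry states [5, Proposition 2].

**The input automaton.** The input $\mathcal C$ is flat, has $\kappa\ge1$ marks, and has all weights equal to $\bar1$. It is described by the following data:

- a set $Q$ of entry states, at most $\kappa\theta_e$ for each module, some of them final;
- a set $\mathit{Init}$ of pairs $(u,q)$ of a node and a state of the same module, one for each initial $\varepsilon$-transition;
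- box transitions $q\xrightarrow{b}q'$, where $b$ calls the module of $q$ and lies in the module of $q'$.

Its language $L$ contains $\langle u,S\rangle$ if $S$ is accepted from some $q$ with $(u,q)\in\mathit{Init}$.

A state is *active* if a box transition leaves it. Let $\eta$ be the largest number of active states of one module, and $\zeta$ the number of box transitions. Then

$$\eta\le\kappa\theta_e,\qquad\zeta\le|\mathit{Call}|\,\theta_e\kappa^2.\tag{3}$$

Sources with empty stack are represented with $\eta=\zeta=0$ and $|\mathcal C|=O(|\mathcal R|)$.

### 3.2 Algorithm for Finite-Height Semirings

**Intuitive description.** The algorithm of [5] searches forward from every entry. Alur et al. [1] choose, in each module, between a forward search from the entries and a backward search from the exits. Our algorithm $\mathtt{SepDist}$ generalizes their choice by searching in both directions from the separator $K_i$. It relies on the identity

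$$\mathrm{sc}(e,x)=\bigoplus_{v\in K_i}\mathrm{sc}(e,v)\otimes\mathrm{sc}(v,x).$$

A box is crossed in two steps, one for each factor. Once the factors are known, the reversed module graphs serve as the output automaton.

**Rule systems.** A *rule* has the form $X\leftarrow A$ or $X\leftarrow A\otimes A'$, where $X$ is a variable and $A,A'$ are variables or constants. Read the rules as a context-free grammar. The weight of a derivation tree is the extend of its leaves, and the *value* of $X$ is the combine over all its trees. We use the standard worklist bound (compare [14, Theorem 3.5]).

**Lemma 1.** *The values of all variables can be computed in time $O(H)$ per rule. Rules without a variable on the right take time $O(1)$.*

**Technical description of $\mathtt{SepDist}$.** There are three phases.

*Phase 1: factored summaries.* Compute the sets $K_i$. Form a graph $\widehat G_i$ from $G_i$ by replacing the hub of each box $b$ with new vertices $b_v$, for $v\in K_{Y(b)}$. Its edges have the following labels $\mathrm{wt}$:

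- a transition is labeled by its weight;
- the edge $\langle b,e\rangle\to b_v$ is labeled by the variable $\mathrm{Bw}(e,v)$;
- the edge $b_v\to\langle b,x\rangle$ is labeled by the variable $\mathrm{Fw}(v,x)$.

Solve the following rules, taken over all modules $\mathcal M_i$, all $v\in K_i$, and all edges $(y,y')$ of $\widehat G_i$:

$$\begin{aligned}\mathrm{Fw}(v,v)&\leftarrow\bar1,&\qquad\mathrm{Fw}(v,y')&\leftarrow\mathrm{Fw}(v,y)\otimes\mathrm{wt}(y,y'),\\ \mathrm{Bw}(v,v)&\leftarrow\bar1,&\mathrm{Bw}(y,v)&\leftarrow\mathrm{wt}(y,y')\otimes\mathrm{Bw}(y',v).\end{aligned}$$

From now on, every edge label is replaced by its value.

*Phase 2: returns into the initial stack.* Introduce a variable $V(q,y)$ for every active state $q$ and every vertex $y$ of the graph $\widehat G_i$ of its module. The *seeds* are the following triples:

- $(q,u,\bar1)$ for each $(u,q)\in\mathit{Init}$;
- $(q',\langle b,x\rangle,V(q,x))$ for each transition $q\xrightarrow{b}q'$ and each $x\in\mathit{Ex}_{Y(b)}$.

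Solve the rules

$$V(q,u)\leftarrow a,\qquad V(q,y')\leftarrow V(q,y)\otimes\mathrm{wt}(y,y'),$$

taken over all active $q$, all seeds $(q,u,a)$, and all edges $(y,y')$ of the graph of $q$'s module. Substitute the values into the seeds.

*Phase 3: the output.* The automaton $\mathcal A$ keeps $Q$, with its box transitions and final states. It has a new state $[y]$ for every vertex $y$ of every $\widehat G_i$. For a node $v$, the state $[v]$ is initial with label $v$. The new transitions are:

- $[y']\xrightarrow{\varepsilon}[y]$ of weight $\mathrm{wt}(y,y')$, for every edge $(y,y')$;
- $[e]\xrightarrow{b}[\langle b,e\rangle]$ of weight $\bar1$, for every call node $\langle b,e\rangle$;
- $[u]\xrightarrow{\varepsilon}q$ of weight $a$, for every seed $(q,u,a)$.

Parallel transitions are combined.

**Correctness.** The first lemma says that the factored boxes lose no information. The second follows by cutting a computation where its stack is lowest.

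**Lemma 2 (Summaries).** *After Phase 1, for all nodes $u,u'$ of $\mathcal M_i$, the weights of the walks from $u$ to $u'$ in $\widehat G_i$ combine to $\mathrm{sc}(u,u')$.*

**Lemma 3 (Correctness).** *For every configuration $c$ we have $\mathcal A(c)=d(L,c)$.*

**Complexity.** By Lemma 1, it essentially suffices to count rules. This gives our improvement of (1).

**Theorem 1.** *Let $\mathcal R$ be an RSM over a semiring of height $H$, and let $\mathcal C$ be an input automaton as in Section 3.1, with language $L$.*

1. *$\mathtt{SepDist}$ constructs an automaton $\mathcal A$ of size $O(\|\mathcal R\|+\theta_x\zeta+|\mathcal C|)$, with $\mathcal A(c)=d(L,c)$ for all $c$, in time*
$$O\big(H\,((\tau+\eta)\|\mathcal R\|+\theta_x\zeta)+|\mathcal C|\big).$$
2. *A flat automaton with $\kappa+1$ marks and the same values at internal, entry and return nodes can be constructed in time*
$$O\big(H\,(|\mathcal R|\theta_e\kappa+|\mathit{Call}|\theta_e\theta_x\kappa^2)+|\mathcal C|\big).$$

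*Remark 1 (Comparison with existing work).* By (2) and (3), the first bound never exceeds the second. Apart from reading $\mathcal C$, the second is smaller than (1) by a factor $\kappa$. Part 2 stays close to the construction in [5], and the larger gain comes from part 1.

For example, take one module with $n$ entries, $n$ exits, a recursive box, and internal nodes $u,v$. Connect all entries to $u$, and $u$ to $v$ and to all call nodes. Connect all return nodes to $v$, and $v$ to all exits. Then $\tau=1$. For sources with empty stack, (1) gives $O(Hn^3)$, while part 1 gives $O(Hn)$. Choosing between entries and exits as in [1] gains nothing here.

## 4 Distance Extraction

The automaton $\mathcal A$ involves no recursion, so each kind of distance is the value of a simple rule system.

**Theorem 2 (Distance extraction).** *After running $\mathtt{SepDist}$:*

1. *all node distances and same-context distances can be computed in total time $O(H|\mathcal A|)$;*
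2. *a configuration or superconfiguration distance for stack height $r$ can be computed in time $O(H(r+1)|\mathcal A|)$.*

*In particular, all node distances from sources with empty stack are computed from scratch in time $O(H\tau\|\mathcal R\|)$.*

The faster query procedures of [5, Section 4] apply to the flat automaton of Theorem 1(2).

## 5 Black-Box Lower Bounds

A *black-box algorithm* knows $H$ and the unweighted RSM. It receives registers holding $\bar0$, $\bar1$ and the transition weights. It may combine, extend and compare registers, and compute $a^*=\bigoplus_{j\ge0}a^j$. Its output is a register.

The algorithm may be randomized. It must be correct with probability at least $2/3$ on every input whose semiring has height at most $H$. We count only extend operations, in the worst case. The algorithms above and those of [5, 12] access the semiring in this way.

### 5.1 Semirings of Paths

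An RSM is *loop-free* if every $G_i$ is acyclic; recursion is still allowed. Every word of steps induces an injective partial map on configurations, which we call its *shape*. Thus the paths are the words with nonempty shape, and the empty word has the identity shape. Shapes correspond to Minamide's stack signatures [10], together with the end nodes. A *factor* of a word is a contiguous subword.

**Lemma 4 (Shapes).** *In a loop-free RSM, no nonempty path leads from a configuration to itself. Two paths that both lead from $c$ to $c'$ have the same shape.*

Let $\Lambda$ be a set of paths that contains the empty word and is closed under factors. For a set $W$ of words, define

$$\varphi(W)=\begin{cases}\bar0&\text{if }W=\emptyset,\\(\sigma,\,W\cap\Lambda)&\text{if }W\ne\emptyset\text{ consists of paths of one shape }\sigma,\\ \bot&\text{otherwise.}\end{cases}$$

Sending all mixtures of shapes to one element keeps the height small. This device is borrowed from flat semirings (see [8]).

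**Lemma 5 (Semiring).** *Let $\mathcal R$ be loop-free, and let $\Lambda$ contain at most $h$ paths of each shape. Union and concatenation induce on the image of $\varphi$ an idempotent semiring of height at most $h+2$. In it,*

$$(\sigma,X)\oplus(\sigma,X')=(\sigma,X\cup X'),\qquad(\sigma,X)\otimes(\sigma',X')=(\sigma\sigma',\,XX'\cap\Lambda),$$

*where $\sigma\sigma'$ is $\sigma$ followed by $\sigma'$ and is required to be nonempty. Every other combine or extend of two nonzero elements is $\bot$.*

### 5.2 Hiding a Computation

**Rounds and fragments.** Suppose that $\mathcal R$ has a module $Z$ with one entry and one exit, joined by a transition $z$. The call and return steps of boxes that call $Z$ are *$Z$-steps*.

- A *hole* is a factor consisting of a $Z$-call, the transition $z$, and the matching return.
- A *round* is a same-context path from the entry of $Z$ to its exit, other than $z$, in which every $Z$-call starts a hole.
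- A *fragment* is a nonempty factor of a round that contains each hole entirely or not at all.
- A fragment is *ambiguous* if a different fragment has the same shape.

Replacing a fragment of a round by a fragment of the same shape gives a round again. Hence a fragment that contains an ambiguous fragment is itself ambiguous.

**Definition 1.** A loop-free RSM with such a module $Z$ is *$N$-hard* if the following hold.

- **(H1)** The number of rounds is finite and at least two, and every round has at least two holes.
- **(H2)** Every ambiguous fragment has a hole and occurs in at most a $1/N$ fraction of the rounds.
- **(H3)** Fragments of the same round that have the same shape are equal as words.

**Secrets and live paths.** Fix an $N$-hard RSM, an integer $T\ge1$, and rounds $\rho_1,\dots,\rho_T$, called the *secrets*. For a fragment $\gamma$, let $\gamma[\pi]$ be obtained by replacing every $z$ with $\pi$. Define

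$$z_0=z,\qquad z_t=\rho_t[z_{t-1}].$$

The path $z_T$ is the one an algorithm will have to discover. We put its factors into $\Lambda$, together with enough other paths that partial guesses reveal nothing.

A *levelling* of a path assigns a level in $\{0,\dots,T\}$ to every position between steps, including both ends. The level drops by one at a $Z$-call, rises by one at a $Z$-return, and is otherwise unchanged.

A *piece* is a nonempty factor whose $Z$-steps are well bracketed. Its level is the level of its ends. A piece is *good* in two cases:

- it has level $0$ and equals $z$;
- it has level $t\ge1$ and equals $\gamma[z_{t-1}]$, where the fragment $\gamma$ is unambiguous or occurs in $\rho_t$.

A levelling is *valid* if all pieces are good. A path is *live* if it has a valid levelling. Let $\Lambda$ be the set of live paths.

A good piece $\gamma[z_{t-1}]$ is *ambiguous* if $\gamma$ is. By (H2) it then has a filled hole, so its level can be read off the piece itself. The *rank* of a live path is the largest level of an ambiguous piece, or $0$ if there is none. It does not depend on the choice of valid levelling.

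**Lemma 6 (Live paths).**

1. *$\Lambda$ is closed under factors, and $z_T$ is live and has rank $T$.*
2. *For each shape and each starting level, at most one path of that shape has a valid levelling starting at that level.*
3. *Whether a levelled path is valid and has rank at most $t$ depends only on $\rho_1,\dots,\rho_t$.*

Lemma 5 now gives a semiring of height at most $T+3$. The next lemma limits what one extend can achieve, even though each operand may contain $T+1$ paths.

**Lemma 7 (Two guesses).** *Let $0\le t<T$, and let $\sigma,\sigma'$ be shapes. There is a set $\Gamma$ of at most two ambiguous fragments, determined by $\sigma,\sigma',\rho_1,\dots,\rho_t$, with the following property. Let $\pi,\pi'$ be live paths of these shapes and of rank at most $t$, and suppose that $\pi\pi'$ is live. Then $\pi\pi'$ has rank at most $t+2$. Its rank is at most $t$ unless a member of $\Gamma$ occurs in $\rho_{t+1}$.*

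Choosing the secrets at random yields the general lower bound.

**Lemma 8 (Lower bound).** *Let $\mathcal R$ be $N$-hard and $H\ge4$. Every black-box algorithm that computes $\mathrm{sc}$ from the entry of $Z$ to its exit performs more than $HN/320$ extends in the worst case.*

### 5.3 Two Families of Hard RSMs

In each module below, the entries are named $e_1,e_2,\dots$ and the exits $x_1,x_2,\dots$. For a box $h$ that calls $Z$, an arrow into $h$ ends at its call node, and an arrow out of $h$ starts at its return node. Besides $z$, the module $Z$ has a box $m_0$ calling a module $M$, and a transition from its entry to $\langle m_0,e_1\rangle$.

**A family with many boxes.** Let $\theta_e\ge\theta_x\ge1$ and $\beta\ge2$. The module $U$ has $\theta_e$ entries, $\theta_x$ exits, and a box $g$ that calls $U$ itself. Its transitions are

$$e_i\to\langle g,e_{i-1}\rangle\ \ (i>1),\qquad e_1\to x_k,\qquad\langle g,x_k\rangle\to x_k.$$

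There is exactly one same-context path from $e_i$ to $x_k$. It records $i$ on the stack, chooses $k$ in its *turn* $e_1\to x_k$, and empties the stack. The module $U'$ is built in the same way, with $\theta_x$ entries and $\theta_x$ exits.

The module $M$ has $\theta_e$ entries, $\theta_x$ exits, and a box $m$ calling $M$. For each $s\le\beta$ it has boxes $p_s$ and $p'_s$ calling $U$ and $U'$. It also has boxes $h_{s,k}$ and $h'_{s,j}$ calling $Z$, for $k,j\le\theta_x$. Its transitions are

$$\begin{gathered}e_i\to\langle m,e_{i+1}\rangle\ \ (i<\theta_e),\qquad\langle m,x_j\rangle\to x_j,\qquad e_i\to\langle p_s,e_i\rangle,\\ \langle p_s,x_k\rangle\to h_{s,k}\to\langle p'_s,e_k\rangle,\qquad\langle p'_s,x_j\rangle\to h'_{s,j}\to x_j.\end{gathered}$$

Every $\langle m_0,x_j\rangle$ has a transition to the exit of $Z$.

**A family with many transitions.** Let $\theta\ge1$ and $n\ge\max(\theta,2)$. Now $M$ has $\theta$ entries, $\theta$ exits, a box $m$ calling $M$, and boxes $h_1,\dots,h_n,h'_1,\dots,h'_n$ calling $Z$. For all indices in range, its transitions are

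$$e_i\to\langle m,e_{i+1}\rangle,\quad\langle m,x_{i+1}\rangle\to x_i,\quad e_i\to h_k,\quad h_k\to h'_l,\quad h'_l\to x_j.$$

Among the return nodes of $m_0$, only $\langle m_0,x_1\rangle$ has a transition to the exit of $Z$.

**Lemma 9 (Hardness).** *The first machine is $\beta\theta_e\theta_x^2$-hard. The second is $\theta n^2$-hard.*

**Theorem 3.** *Let $H\ge4$. In each case below there is an RSM on which every black-box algorithm needs the stated number of extends, in the worst case, to compute one node distance from one source with empty stack.*

1. *For all $\theta_e,\theta_x\ge1$ and $\beta\ge2$: an RSM with these entry and exit bounds, $|\mathcal R|=O(\beta\max(\theta_e,\theta_x))$, $|\mathit{Call}|=O(\beta\theta_e)$ and $\|\mathcal R\|=O(\beta\theta_e\theta_x)$, which needs*
$$\Omega\big(H\min(\theta_e,\theta_x)\,\beta\theta_e\theta_x\big).$$
2. *For all $\theta\ge1$ and $n\ge\max(\theta,2)$: an RSM with $\theta_e=\theta_x=\theta$, $|\mathcal R|=\Theta(n^2)$, $|\mathit{Call}|=O(n)$ and $\|\mathcal R\|=O(n^2)$, which needs $\Omega(H\theta n^2)$.*

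*Both bounds are $\Omega(H\tau\|\mathcal R\|)$. They also hold for computing one configuration distance, and for constructing a flat output automaton.*

**Corollary 1.** *There is a constant $C$ such that the following hold for black-box algorithms, for all $H\ge4$ and $\theta\ge1$.*

1. *Consider node distances from sources with empty stack, in RSMs of width at most $\theta$. The worst-case cost is $\Theta(H\theta s)$ under the constraint $\|\mathcal R\|\le s$, if $s\ge C\theta^2$. It is $\Theta(H\theta^2s)$ under the constraint $|\mathcal R|\le s$, if $s\ge C\theta$.*
2. *In weighted pushdown systems with $n_P\ge2$ control states and at most $n_\Delta$ rules, where $n_\Delta\ge Cn_P$, the distance between two configurations of constant size requires $\Omega(Hn_P^2n_\Delta)$ extends.*

*Remark 2.* Part 2 matches the $O(Hn_P^2n_\Delta)$ bound of the $\mathit{pre}^*$ algorithm in [12]. Theorem 3 also shows that, for $\theta_e=\theta_x$ and constant $\kappa$, each of the two terms of (1) is necessary in the black-box model. We do not claim that the dependence of Theorem 1 on $\mathcal C$ is optimal.

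## 6 Related Work

**Algorithms.** Saturation for weighted pushdown systems is developed in [12], and [5] combines it with the summaries of [1]. Faster algorithms are known under additional restrictions. Chaudhuri [6] saves a logarithmic factor for reachability. Chatterjee et al. [4] use separators to answer same-context queries when the modules have constant treewidth. Small width is a different restriction, since it asks for just one separator per module, whose two sides may be dense.

**Lower bounds.** For the Boolean problem, conditional lower bounds follow from matrix multiplication [3]. Balasubramanian and Majumdar [2] unconditionally exclude time $O(n^{2-\epsilon})$ on deterministic multitape Turing machines. These results concern a fixed semiring and are incomparable with ours.

Cubic bounds for straight-line matrix multiplication over semirings are classical [9]. For Datalog over semirings, Zhao et al. [14] bound the size of groundings from below, and Frisk et al. [7] prove lower bounds for relaxation algorithms. Theorem 3 allows branching, randomization and arbitrary rearrangement of products, and it captures the factor $H$ together with the cubic term.

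## 7 Conclusion

We improved the bound of [5] for distances in weighted RSMs, and determined the black-box complexity of node distances from sources with empty stack. A further asymptotic improvement in the parameters $H$, $\tau$ and $\|\mathcal R\|$ must use more about the semiring than its axioms and its height. Our hard semirings are noncommutative, and the commutative case is left open. So is the optimal dependence on the input automaton.

## A Proofs of Sections 3 and 4

**Proof of Lemma 1.** Set all variables to $\bar0$. To evaluate a rule, combine its right side into its left variable. Evaluate every rule once, and again whenever a variable on its right changes. A variable changes at most $H$ times, so a rule is evaluated at most $2H+1$ times.

By distributivity, each variable always holds a combine of weights of its derivation trees. At termination, the left side of every rule is $\sqsubseteq$ its right side. By induction on trees, each variable is then $\sqsubseteq$ the weight of each of its trees. Hence it holds its value. ∎

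**Proof of Lemma 2.** A *decorated walk* is a walk between nodes of $\widehat G_i$, together with a derivation tree for every occurrence of a variable label. Its weight is the extend of the constants and tree weights along it. For a node $u$, the trees of $\mathrm{Fw}(v,u)$ correspond to the decorated walks from $v$ to $u$. Likewise, the trees of $\mathrm{Bw}(u,v)$ correspond to those from $u$ to $v$. By distributivity, it suffices to show that decorated walks and same-context paths from $u$ to $u'$ have the same set of weights.

A decorated walk crosses a box as $\langle b,e\rangle\to b_v\to\langle b,x\rangle$. By induction on total size, the trees on these two edges give same-context paths from $e$ to $v$ and from $v$ to $x$. Inserting them between the call and return steps, at every crossing, gives a same-context path of the same weight.

For the converse, use induction on the largest stack height of a same-context path. Each outermost call, through a box $b$, encloses a same-context path from an entry $e$ to an exit $x$. The nodes that this inner path visits with empty stack form, together with hubs, a walk in $G_{Y(b)}$. One of them is therefore some $v\in K_{Y(b)}$. Split the inner path there. By induction, the two parts give trees for $\mathrm{Bw}(e,v)$ and $\mathrm{Fw}(v,x)$, and hence a decorated crossing of $b$ with the same weight. ∎

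**Proof of Lemma 3.** A *$q$-computation* leads from a configuration $\langle u,S\rangle$ to one with empty stack, where $(u,q_0)\in\mathit{Init}$ for some $q_0$ from which $\mathcal C$ can reach $q$ by reading $S$. It is *minimal* if only its last configuration has empty stack.

Every $q$-computation is a minimal one followed by a same-context path. The minimal ones are exactly the following:

- the empty computation at $u$, for $(u,q)\in\mathit{Init}$;
- a $q'$-computation ending in an exit $x$, executed above a box $b$ with $q'\xrightarrow{b}q$, and followed by the return to $\langle b,x\rangle$.

In the second case $q'$ is active. By Lemma 2, the rules of Phase 2 express exactly this decomposition. Hence, for active $q$, the value $V(q,v)$ is the combine over all $q$-computations ending in the node $v$. One direction is an induction on derivation trees, and the other an induction on $|S|$. It follows that, for every state $q$, the weights $a$ of the seeds $(q,u,a)$ combine to the total weight of the minimal $q$-computations ending in $u$.

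Now take a computation from $L$ to $\langle v,S\rangle$. Cut it at its first configuration of least stack height, say $\langle u,S_0\rangle$, and at every later call that is never returned from. With $S_0$ removed, the first part is a minimal $q$-computation for a state $q$ from which $S_0$ is accepted. The other parts are same-context paths. Conversely, any such parts concatenate to a computation from $L$. Therefore

$$d(L,\langle v,S\rangle)=\bigoplus a\otimes\mathrm{sc}(u,\langle b_1,e_1\rangle)\otimes\mathrm{sc}(e_1,\langle b_2,e_2\rangle)\otimes\cdots\otimes\mathrm{sc}(e_r,v).\tag{4}$$

The combine ranges over all factorizations $S=b_r\cdots b_1S_0$, all seeds $(q,u,a)$ such that $S_0$ is accepted from $q$, and all $e_j\in\mathit{En}_{Y(b_j)}$. For $r=0$ the term is $a\otimes\mathrm{sc}(u,v)$.

An accepting run of $\mathcal A$ from $[v]$ alternates between reversed walks and box transitions. It then takes one seed transition and finishes in $Q$. Run weights are extended in reverse order, so by Lemma 2 the runs reading $S$ combine to (4). ∎

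**Proof of Theorem 1.** *Part 1.* A minimum separator is found by augmenting paths, with capacity one on nodes and unbounded capacity on hubs and edges. This takes $\tau_i+1$ searches of $G_i$, and $O(\tau|\mathcal R|)$ time in total.

The graphs $\widehat G_i$ have total size $O(\|\mathcal R\|)$, so Phase 1 has $O(\tau\|\mathcal R\|)$ rules. There are at most $|\mathit{Init}|+\theta_x\zeta$ seeds. Phase 2 has at most $|\mathit{Init}|$ rules without variables on the right, and $O(\eta\|\mathcal R\|+\theta_x\zeta)$ others. Phase 3 creates one transition per edge, call node and seed, and merges parallel transitions by bucket sorting. Lemmas 1 and 3 give the claim.

*Part 2.* Run Phase 2 with all of $Q$ treated as active. Also compute $\mathrm{sc}(e,\cdot)$ for every entry $e$, by forward rules on $\widehat G_i$. Together with Phase 1 this takes time $O(H(\kappa\theta_e\|\mathcal R\|+\theta_x\zeta)+|\mathcal C|)$. By (2) and (3), this is within the stated bound.

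Add to $\mathcal C$ an initial state $\hat v$, carrying one fresh mark, for every internal, entry and return node $v$. Add the following transitions, where $e$ and $q$ range over the entries and old entry states of the module containing $v$ or $b$:

- for internal and return nodes $v$: $\hat v\xrightarrow{\varepsilon}\hat e$ of weight $\mathrm{sc}(e,v)$, and $\hat v\xrightarrow{\varepsilon}q$ of weight $V(q,v)$;
- for call nodes $\langle b,e'\rangle$: $\hat e'\xrightarrow{b}\hat e$ of weight $\mathrm{sc}(e,\langle b,e'\rangle)$, and $\hat e'\xrightarrow{b}q$ of weight $V(q,\langle b,e'\rangle)$.

As in [5], entry states have $\varepsilon$-loops of weight $\bar1$. We have $V(q,v)=\bigoplus a\otimes\mathrm{sc}(u,v)$ over the seeds $(q,u,a)$. So the new runs give exactly the terms of (4), except those in which $r=0$ and $v$ is an entry. Entries have no incoming transitions, so the missing terms come from empty computations. The old runs of $\mathcal C$ contribute precisely the empty computations. ∎

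**Proof of Theorem 2.** Take the rule $X(p)\leftarrow\bar1$ for each final state $p$ of $\mathcal A$. Take the rule $X(p)\leftarrow X(p')\otimes a$ for each transition from $p$ to $p'$ of weight $a$. The value of $X([v])$ combines all accepting runs from $[v]$, and so is the node distance of $v$.

For a stack query, apply the same rules to the product of $\mathcal A$ with an $(r+1)$-state automaton for the permitted stacks. For same-context distances, use forward rules on $\widehat G_i$, starting with $\bar1$ at all entries. Lemma 1 gives the time bounds. ∎

## B Proofs of Section 5

**Proof of Lemma 4.** Let $\pi$ be a nonempty path from node $u$ to node $u'$. Let $P$ be the shortest stack from which it can be executed, and $P'$ the resulting stack. The shape of $\pi$ maps each configuration $\langle u,PS\rangle$ to $\langle u',P'S\rangle$, and is undefined elsewhere.

Suppose that $P$ and $P'$ are nonempty, with bottom boxes $b$ and $b'$. By minimality of $P$, the execution from $\langle u,P\rangle$ empties the stack. The stack is first empty at a return node of $b$, and last empty at a call node of $b'$. The part in between gives a walk in some $G_i$. If $b=b'$, the hub of $b$ closes this walk to a cycle. Hence $b\ne b'$.

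Consequently, if $\pi$ leads from $c$ to $c'$, then $P$ and $P'$ are obtained by deleting the longest common bottom segment of the stacks of $c$ and $c'$. So $c$ and $c'$ determine the shape. If $c=c'$, then $P=P'=\varepsilon$ and $u=u'$, and $\pi$ gives a cycle in some $G_i$. Thus only the empty word leads from $c$ to $c$. ∎

**Proof of Lemma 5.** Call a nonempty set *uniform* if it consists of paths of one shape. We show that $\varphi(W\cup W')$ and $\varphi(WW')$ are given by the stated rules, and hence depend only on $\varphi(W)$ and $\varphi(W')$. This is immediate for unions, and when one of the sets is empty.

Suppose that $W$ and $W'$ are uniform, with shapes $\sigma$ and $\sigma'$. All words of $WW'$ then have shape $\sigma\sigma'$. Closure under factors gives
$$WW'\cap\Lambda=\big((W\cap\Lambda)(W'\cap\Lambda)\big)\cap\Lambda.$$

It remains to show that if $WW'$ is uniform, then so are $W$ and $W'$. Let $\pi_1,\pi_2\in W$ and $\pi'\in W'$. The words $\pi_1\pi'$ and $\pi_2\pi'$ map some configuration $c$ to the same configuration. The shape of $\pi'$ is injective, so $\pi_1$ and $\pi_2$ also agree on $c$. By Lemma 4 they have the same shape. Similarly, any two words of $W'$ agree on the image of $c$ under $\pi_1$, and so have the same shape.

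The image of $\varphi$ is therefore a quotient of the semiring of languages, with $\bar1=\varphi(\{\varepsilon\})$. Besides $\bar0$ and $\bot$, a chain contains only elements of one shape, and at most $h+1$ of them. ∎

**Proof of Lemma 6.** *Part 1.* A valid levelling restricts to a valid levelling of every factor.

Level $z_t$ starting at $t$, where $t\ge1$. Its pieces of level $t$ have the form $\gamma[z_{t-1}]$ with $\gamma$ a fragment of $\rho_t$. Every other piece lies within a copy of $z_{t-1}$. By induction, all pieces are good. By (H1) every round is ambiguous, so $z_t$ has rank $t$.

*Part 2.* By Lemma 4, only the empty word has the identity shape. For any other shape, take $P$ and $P'$ as in the proof of that lemma, and execute the path from the stack $P$. Its unmatched returns pop the boxes of $P$, and its unmatched calls push those of $P'$. Since $Z$ has one entry and one exit, the shape determines the unmatched $Z$-steps and the configurations before and after each of them.

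These steps cut the path into *blocks*, each of which is empty or a piece. By Lemma 4, the shape of each block is determined, and so is whether it is empty. Its level is determined by the starting level.

A nonempty block of level $0$ is $z$. One of level $t\ge1$ is $\gamma[z_{t-1}]$, where $\gamma$ has the shape of the block. If only one fragment has this shape, then $\gamma$ is determined. Otherwise $\gamma$ is ambiguous, so it occurs in $\rho_t$ and is determined by (H3).

*Part 3.* A levelled path is valid and has rank at most $t$ exactly when all of the following hold:

- every piece of level at most $t$ is good;
- every piece of level $t+1$ is $\gamma[z_t]$ for an unambiguous fragment $\gamma$;
- every piece of level above $t+1$ is a fragment without holes.

Indeed, a filled hole in a good piece of level $\ell>t+1$ would contain the ambiguous piece $z_{\ell-1}$, whose level exceeds $t$. Conversely, fragments without holes are unambiguous by (H2). The three conditions involve only $\rho_1,\dots,\rho_t$. ∎

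**Proof of Lemma 7.** Fix a valid levelling of $\pi\pi'$, and call the position between $\pi$ and $\pi'$ the *junction*. Suppose that $\pi\pi'$ has an ambiguous piece $\nu$ of level above $t$. It lies in neither $\pi$ nor $\pi'$, so the junction is in its interior.

Cut $\pi\pi'$ at its unmatched $Z$-steps, and let $\mu$ be the block containing the junction. It contains every such $\nu$. Its level $\ell$ is the largest level of a position in it, so $\ell>t$. Neither $\pi$ nor $\pi'$ contains a copy of $z_s$ with $s>t$, since both have rank at most $t$. There are two cases.

- *The junction has level $\ell$.* Then $\nu$ has level $\ell$. By (H2) it has a hole filled with $z_{\ell-1}$, and this hole lies on one side of the junction. Hence $\ell=t+1$.
- *The junction has smaller level.* Then it lies in a copy of $z_{\ell-1}$ that fills a hole of $\mu$, possibly at an end of that copy. If $\ell\ge2$, this copy contains two disjoint copies of $z_{\ell-2}$, by (H1). One of them lies on one side of the junction. Hence $\ell\le t+2$.

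Thus $\ell\in\{t+1,t+2\}$, which proves the rank bound. Each value of $\ell$ yields an ambiguous fragment of $\rho_{t+1}$, as follows.

- If $\ell=t+1$, write $\mu=\gamma[z_t]$. Here $\nu$ also has level $t+1$, so $\gamma$ contains an ambiguous fragment and is itself ambiguous. Since $\mu$ is good, $\gamma$ occurs in $\rho_{t+1}$.
- If $\ell=t+2$, we are in the second case. The hole of $\mu$ around the junction is filled with $\gamma[z_t]$, where $\gamma=\rho_{t+1}$.

In both cases, $\gamma$ is read off from $\pi$, $\pi'$ and $\ell$ by collapsing holes.

It remains to list the candidates for $\gamma$ without using later secrets. The shapes determine the unmatched $Z$-steps of $\pi$ and of $\pi'$. If $\pi$ has $r$ unmatched $Z$-calls and $\pi'$ has $r'$ unmatched $Z$-returns, the junction has level $\ell-\min(r,r')$. So $\sigma$, $\sigma'$ and $\ell$ determine the starting levels of both paths.

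By Lemma 6(2) and (3), at most one pair of validly levelled paths of rank at most $t$ has these shapes and starting levels. This pair is determined by $\rho_1,\dots,\rho_t$. For each $\ell\in\{t+1,t+2\}$, take the pair if it exists and apply the corresponding rule above. If the result is an ambiguous fragment, put it into $\Gamma$. ∎

**Proof of Lemma 8.** Put $T=H-3$, and choose the secrets independently and uniformly among the rounds. By Lemmas 5 and 6, the resulting semiring has height at most $H$.

*The weights.* Prolong each transition by the preceding return step if it starts at a return node, and by the following call step if it ends at a call node. If $\pi$ is the resulting word, give the transition weight $\varphi(\{\pi\})$. These words contain no hole, so those that are live have rank $0$. By Lemma 6(3), the weights do not depend on the secrets.

A same-context path through $Z$ is the concatenation of its prolonged transitions. Hence the correct output is $\varphi(W)$, where $W$ is the set of all these paths. They share one shape, so the output is a pair $(\sigma,X)$ with $z_T\in X$.

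*Stages.* Fix a deterministic algorithm. For the analysis we maintain a counter $t$, initially $0$. When the algorithm extends two pairs and $t<T$, consider the set $\Gamma$ of Lemma 7. If one of its members occurs in $\rho_{t+1}$, the current *stage* ends, and the counter becomes $\min(t+2,T)$.

A combine creates no new path. Neither does a star, since $a^*=\bar1$ for $a\in\{\bar0,\bar1\}$ and $a^*=\bot$ otherwise. By Lemma 7, all paths in all registers therefore have rank at most the counter. A correct output contains a path of rank $T$, and so requires completing all $J=\lceil T/2\rceil$ stages.

*Stages are rarely short.* Consider the stage with counter $t$, and condition on $\rho_1,\dots,\rho_t$. By Lemma 6(3), these secrets determine whether the stage is reached, and the execution up to its start.

Continue the execution hypothetically, keeping in each product only the live paths of rank at most $t$. This continuation, with its sequence of sets $\Gamma$, is also determined by $\rho_1,\dots,\rho_t$. By Lemma 7, the real execution performs the same operations on the same operands, up to and including the extend that ends the stage.

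Call a stage *short* if it ends within $N/20$ extends. The secret $\rho_{t+1}$ is still uniform. By (H2) and a union bound, the stage is short with probability at most $2\cdot(N/20)/N=1/10$.

*Conclusion.* The expected number of short stages is at most $J/10$. By Markov's inequality, at least $J/2$ stages are short with probability at most $1/5$. An execution that completes all stages within $JN/40$ extends has at least $J/2$ short stages. Thus a deterministic algorithm with this budget is correct with probability at most $1/5$.

By averaging over its random choices [13], a randomized algorithm with this budget is correct with probability at most $1/5$ for some fixed secrets. Finally, $J\ge(H-3)/2\ge H/8$. ∎

**Proof of Lemma 9.** Both machines are loop-free, and all their rounds have exactly two holes. To check (H2), let $\gamma$ be an ambiguous fragment of a round $\rho=\alpha\gamma\alpha'$. Substituting another fragment of the same shape gives a round $\tilde\rho=\alpha\tilde\gamma\alpha'\ne\rho$.

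*First machine.* A round descends in $M$ to an entry $e_i$ and chooses an index $s$. It then crosses $U$ from $e_i$ to some $x_k$, passes a hole, and crosses $U'$ from $e_k$ to some $x_j$. Finally it passes a second hole and returns. So the rounds correspond to the $\beta\theta_e\theta_x^2$ tuples $(i,s,k,j)$, which gives (H1).

Each round has one turn in $U$ and one in $U'$. Its *core* runs from the first turn to the second, inclusive. Its *tail* runs from the second turn, inclusive, to the end. Each of these contains a hole, and each determines the round:

- in the core, the turns give $k$ and $j$, and the returns out of $U$ give $i$ and $s$;
- in the tail, the turn gives $j$, the returns out of $U'$ give $k$ and $s$, and the returns out of $M$ give $i$.

Since $\tilde\rho\ne\rho$, the suffix $\alpha'$ does not contain the second turn. If $\alpha$ does not contain the first turn, then $\gamma$ contains the core. Otherwise $\alpha$ fixes $i$, $s$ and $k$, so the two rounds differ in $j$. Then $\alpha$ does not contain the second turn. Also $\alpha'$ is empty, because the last transition depends on $j$. In this case $\gamma$ contains the tail. Either way, $\gamma$ has a hole and occurs in only one round, which proves (H2).

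For (H3), suppose that two different fragments of $\rho$ have the same shape. They have the same end nodes and are ambiguous. By the previous paragraph, they start at a node preceding the first turn, or they end at the exit of $Z$. Outside its holes, $\rho$ visits each such node only once. So the two occurrences share one end. Their shapes are equal and injective, so their other ends are the same configuration. By Lemma 4 a path does not repeat a configuration. Hence the occurrences coincide, a contradiction.

*Second machine.* A round that descends to $e_i$ must leave that invocation through $x_i$, in order to arrive at $\langle m_0,x_1\rangle$. So the rounds correspond to the $\theta n^2$ triples $(i,k,l)$, which gives (H1).

Any two of the three transitions $e_i\to h_k$, $h_k\to h'_l$ and $h'_l\to x_i$ determine the round. Hence $\alpha$ and $\alpha'$ together contain at most one of them. So $\gamma$ contains two consecutive ones and the hole between them, which proves (H2). Outside its holes a round repeats no node, which proves (H3). ∎

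**Proof of Theorem 3.** Apply Lemma 8 to the machines of Lemma 9. If $\theta_e<\theta_x$, build the first machine with the two parameters exchanged. Then reverse all transitions, exchange entries with exits, and exchange call nodes with return nodes. This reverses paths and inverts shapes, so it preserves loop-freeness and (H1)–(H3). The size bounds follow by counting and from (2).

Add a main module with one entry, one box calling $Z$, and one internal target node, joined in this order by transitions of weight $\bar1$. Take its entry with empty stack as the source. The target is reachable only with empty stack. Its node distance and its configuration distance both equal the value in Lemma 8.

In a flat automaton, a distance with empty stack is a combine of transition weights. It can be extracted without extends, so the bound also applies to constructing such an automaton. The convention of [5] that transitions into exits have weight $\bar1$ can be met by subdividing them. ∎

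**Proof of Corollary 1.** The upper bounds in part 1 follow from Theorem 2 and (2). For the lower bounds, use Theorem 3(1) with $\theta_e=\theta_x=\theta$, and with $\beta=\Theta(s/\theta^2)$ or $\beta=\Theta(s/\theta)$, respectively.

For part 2, take $\theta_e=\theta_x=n_P-1$ and $\beta=\Theta(n_\Delta/n_P)$, and use the standard translation to pushdown systems [1]. The current node is stored on top of the stack. There is one ordinary control state, and $\theta_x$ further ones that carry the index of an exit across a pop. Each transition, call node, exit and return node gives one rule, and path weights are preserved. ∎
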